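\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EA}{\mathbb{E}_{\mathcal{A}}}
\newcommand{\HA}{H_{\mathcal{A}}}
\allowdisplaybreaks

\begin{document}

\title{On Zero-Delay Energy-Distortion Exponents of the Wideband Gaussian Channel with Declared Outages or Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transmission of one real source sample over an additive white Gaussian noise channel of unlimited bandwidth is studied at a large energy-to-noise ratio $\gamma$. The source is assumed to have a bounded density and exponentially decaying tails. When the energy of every signal is limited and the receiver may declare an outage with a fixed probability in $(0,1)$, the optimal exponent of the mean square error of the accepted estimates is shown to be $(3-\sqrt5)/2\approx0.382$. This lies strictly between the known exponents $1/6$, for no outages, and $1$, for outages that the receiver need not recognize. When the mean energy is limited and $B\ge\ln2$ nats of noiseless feedback are available in total, the minimum distortion $D$ is shown to satisfy $-\ln D=\min\{\frac{3-\sqrt5}{2}\gamma+2B,\gamma\}+O(\sqrt{\gamma\ln\gamma})$. The converse covers arbitrary modulations and any number of feedback rounds.
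\end{abstract}

\begin{IEEEkeywords}
Energy-distortion exponent, erasure decoding, joint source-channel coding, limited feedback, outage, zero-delay.
\end{IEEEkeywords}

\section{Introduction}

Suppose that a meter must report each reading as soon as it is taken, over an additive white Gaussian noise (AWGN) channel on which bandwidth is plentiful and energy is scarce. The minimum mean square error (MSE) then decays exponentially in the energy-to-noise ratio (ENR) $\gamma$. In the terminology of Sevin\c{c} and Tuncel \cite{sevinc},
\[
-\ln D(\gamma)=\Theta\gamma+\Upsilon(\gamma)+o(1),
\]
where $\Theta$ is the \emph{energy-distortion exponent} and the sublinear term $\Upsilon(\gamma)$ is the \emph{energy-distortion dispersion}.

Burnashev \cite{burnashev} proved that $\Theta=1/6$ for a uniform source, and that the dispersion is at most logarithmic. In \cite{sevinc}, this exponent was attained with a constant dispersion for uniform and Gaussian sources, using an optimized quantizer and orthogonal signals. Lev and Khina \cite{lev} later achieved $\frac13\ln\gamma+O(1)$ with analog pulse position modulation. Thus, at least for the uniform source, no more than a polynomial factor remains to be gained in the overall MSE.

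Much more can be gained by discounting rare decoding errors. In \cite{koken}, the Shannon-theoretic exponent $1$ was obtained at zero delay by conditioning the MSE on the complement of an outage event of small probability. That outage, however, is the event that the decoder is wrong, and the receiver cannot tell when it occurs. In \cite{sevinc}, the conditioning was dropped altogether.

In this paper, we ask how much of the gap between $1/6$ and $1$ can be recovered if the outage must be \emph{declared} by the receiver, on the basis of the channel output alone. A declared outage can be acted upon, since the reading can be discarded or requested again. This leads to the second question of how the exponent grows with the amount of feedback.

We answer both questions for every source with a bounded density and exponentially decaying tails. Let
\begin{equation}\label{golden}
\rho=\frac{\sqrt5-1}{2},\qquad\text{so that}\qquad \rho^2=1-\rho=\frac{3-\sqrt5}{2}.
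\end{equation}
With the channel and the hard energy constraint of \cite{sevinc}, the exponent with declared outages is $\rho^2$ for every fixed outage probability in $(0,1)$. Under a mean energy constraint, one noiseless feedback bit gives the same exponent, and $b\gamma$ nats of feedback, $b>0$, give exactly $\min\{\rho^2+2b,1\}$. In all these cases, the dispersion is $O(\sqrt{\gamma\ln\gamma})$ in absolute value.

Our coding scheme combines Forney's erasure rule \cite{forney} with retransmission ideas from \cite{kramer,mirghaderi}. The main work is in the converse. A channel coding converse does not suffice, because the MSE tolerates frequent small errors, and an analog or layered modulation might exploit this. We show that a scheme with a small MSE remains almost decodable when its amplitude is multiplied by $\rho$, provided that the original feedback symbols are revealed. The capacity of this weaker channel then gives the bound.

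Section \ref{model} defines the two problems and states the results. The scheme is analyzed in Section \ref{scheme}, and the converse is proved in Section \ref{converse}. Section \ref{comparison} compares the exponents with earlier ones.

\section{System Model}\label{model}

Throughout, the source $X$ is real-valued and satisfies
\begin{equation}\label{source}
X\text{ has a bounded density }f,\qquad \E[e^{\alpha|X|}]<\infty\ \text{ for some }\alpha>0.
\end{equation}
Gaussian and uniform sources are included. The channel is
\[
V_t=U_t+W_t,\qquad t=1,\dots,N,
\]
where the $W_t$ are independent $\mathcal N(0,1)$ variables, independent of $X$. With this normalization, energy and ENR coincide. The length $N$ is finite but unrestricted. We write $U,V,W$ for the corresponding vectors in $\mathbb R^N$. The reconstruction is $\hat X=\psi(V)$, and all maps are measurable. Constants in $O(\cdot)$ depend only on $f$.

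In the first problem there is no feedback. The encoder sends $U=\phi(X)$, with $\|\phi(x)\|^2\le\gamma$ for all $x$. The receiver chooses an outage event $\cO$ that is \emph{determined by $V$} and has $\Pr[\cO]\le\epsilon$. We define
\[
D_{\rm out}(\gamma,\epsilon)=\inf\E[(X-\hat X)^2\mid\cO^c],
\]
where the infimum is over $N,\phi,\psi$ and $\cO$.

\begin{theorem}\label{thm1}
Under \eqref{source}, as $\gamma\to\infty$ and uniformly in $1/\gamma\le\epsilon\le1-1/\gamma$,
\[
-\ln D_{\rm out}(\gamma,\epsilon)=\frac{3-\sqrt5}{2}\,\gamma+O\big(\sqrt{\gamma\ln\gamma}\big).
\]
\end{theorem}

The receiver may take $\cO^c$ to be the event that the posterior variance is small. Hence there is a constant $c$ such that, for large $\gamma$, every encoder of this kind satisfies
\[
\Pr\Big[\operatorname{Var}(X\mid V)\le e^{-\rho^2\gamma-c\sqrt{\gamma\ln\gamma}}\Big]<\frac1\gamma .
\]

In the second problem there are no outages. After channel use $t$, the receiver returns a symbol $F_t=\chi_t(V_1,\dots,V_t)$ from a finite alphabet over a noiseless link. The encoder sends
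\[
U_t=\phi_t(X,F_1,\dots,F_{t-1}).
\]
We call such a system a \emph{protocol}, and we call $F=(F_1,\dots,F_N)=\chi(V)$ its \emph{transcript}. The protocol uses $B$ nats of feedback if $\chi$ takes at most $e^B$ values. Let $D_{\rm fb}(\gamma,B)$ be the infimum of $\E[(X-\hat X)^2]$ over the protocols that use $B$ nats of feedback and satisfy $\E\|U\|^2\le\gamma$.

\begin{theorem}\label{thm2}
Under \eqref{source}, as $\gamma\to\infty$ and uniformly in $B\ge\ln2$,
\[
-\ln D_{\rm fb}(\gamma,B)=\min\Big\{\frac{3-\sqrt5}{2}\,\gamma+2B,\ \gamma\Big\}+O\big(\sqrt{\gamma\ln\gamma}\big).
\]
This is achieved with a single feedback message and with $\|U\|^2\le17\gamma$ always. The converse remains true if the feedback constraint is relaxed to the entropy bound $H(F)\le B$.
\end{theorem}

\section{Transmission with Declared Outages or Feedback}\label{scheme}

Both schemes begin with the same round. Let $\gamma$ be large, and set
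\[
g=\gamma-1,\qquad z=2\sqrt{\ln\gamma},\qquad
M_2=\Big\lfloor e^{\rho^2g/2-2z\sqrt g}\Big\rfloor .
\]
Let $M=M_1M_2$, where the integer $1\le M_1\le e^{\rho g/2}$ will be chosen later. By \eqref{golden},
\begin{equation}\label{Mbound}
\ln M\le \frac g2-2z\sqrt g<\frac12(\sqrt g-2z)^2 .
\end{equation}
Divide $[-\gamma^2,\gamma^2]$ into $M$ cells of width $\delta=2\gamma^2/M$, with midpoints $x_1,\dots,x_M$. Let $K$ be the index of the midpoint nearest to $X$. Since $\delta^2\ge e^{-\gamma}$, the tail condition in \eqref{source} gives
\begin{equation}\label{quant}
\E[(X-x_K)^2]\le\frac{\delta^2}{4}+\E\big[X^2\,\mathbf 1\{|X|>\gamma^2\}\big]\le\delta^2 .
\end{equation}
Split the indices into $M_1$ groups of $M_2$ \emph{consecutive} indices. Write $k\sim k'$ if $k$ and $k'$ are distinct and belong to the same group.

The encoder sends $\sqrt g$ in position $K$ and zero in the other $M-1$ positions. The receiver finds $\hat K=\arg\max_kV_k$ and applies Forney's test \cite{forney} inside the group of $\hat K$ only:
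\begin{equation}\label{test}
\cO^c=\Big\{M_2^2\sum_{k\sim\hat K}e^{\sqrt gV_k}\le e^{\sqrt gV_{\hat K}}\Big\}.
\end{equation}

We first bound the probability of $\mathcal U=\cO^c\cap\{K\sim\hat K\}$. The permutations that preserve the partition into groups act transitively on the indices, so $\Pr[\mathcal U\mid K=k]$ does not depend on $k$. It may therefore be computed with $K$ uniform. The posterior probability of $k$ is then proportional to $e^{\sqrt gV_k}$, and \eqref{test} gives $\Pr[\mathcal U]\le M_2^{-2}$. A group has width $M_2\delta$, so
\begin{equation}\label{undetected}
\E\big[(x_K-x_{\hat K})^2\,\mathbf 1_{\mathcal U}\big]\le\delta^2 .
\end{equation}

Next, consider the inequalities
\[
W_K\ge-z,\qquad
\max_{k\ne K}W_k\le\sqrt{2\ln M}+z,\qquad
\rho\ln\sum_{k\sim K}e^{\sqrt gW_k}\le\ln M_2+\frac{\rho^2g+z^2}{2}.
\]
Each fails with probability at most $e^{-z^2/2}=\gamma^{-2}$. For the first two, this follows from the Gaussian tail bound and the union bound. For the third, it follows from Markov's inequality and
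\[
\E\Big[\Big(\sum_{k\sim K}e^{\sqrt gW_k}\Big)^{\rho}\Big]\le\E\Big[\sum_{k\sim K}e^{\rho\sqrt gW_k}\Big]\le M_2e^{\rho^2g/2}.
\]
When all three hold, \eqref{Mbound} gives $\hat K=K$, and
\begin{align*}
2\ln M_2+\ln\sum_{k\sim K}e^{\sqrt gV_k}
&\le\rho^2g-4z\sqrt g+\frac1\rho\Big(\rho^2g-2z\sqrt g+\frac{z^2}2\Big)\\
&\stackrel{(a)}{\le}g-4z\sqrt g\ \le\ \sqrt g\,V_K ,
\end{align*}
where $(a)$ uses \eqref{golden} and $z\le4\sqrt g$. The test is then passed. Consequently,
\begin{equation}\label{rare}
\Pr\big[\cO\cup\{\hat K\ne K\}\big]\le3\gamma^{-2}.
\end{equation}

For Theorem \ref{thm1}, take $M_1=1$ and $\hat X=x_{\hat K}$. By \eqref{rare}, $\Pr[\cO]\le1/\gamma\le\epsilon$. Every accepted decoding error lies in $\mathcal U$, so \eqref{quant} and \eqref{undetected} give $\E[(X-\hat X)^2\mathbf 1_{\cO^c}]\le4\delta^2$. Thus,
\[
-\ln D_{\rm out}(\gamma,\epsilon)\ge-\ln(8\delta^2)=\rho^2\gamma-O\big(\sqrt{\gamma\ln\gamma}\big).
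\]

For Theorem \ref{thm2}, take
\[
M_1=\min\big\{\lfloor e^B\rfloor-1,\ \lfloor e^{\rho g/2}\rfloor\big\},
\]
so that $2\ln M_1=\min\{2B,\rho\gamma\}-O(1)$. The receiver returns an outage symbol on $\cO$, and the group of $\hat K$ otherwise. There are $M_1+1\le e^B$ possible messages.

A second round of $M$ channel uses follows. If the feedback names the group of $K$, the encoder is silent. Otherwise it sends $4\sqrt\gamma$ in position $K$. The total energy never exceeds $17\gamma$, and by \eqref{rare} its mean is at most $g+48/\gamma\le\gamma$. If the largest output of the second round exceeds $2\sqrt\gamma$, the receiver takes its position as the final index. Otherwise it keeps $\hat K$. It then outputs the corresponding midpoint.

Except on an event of probability at most $2Me^{-2\gamma}$, all noise samples of the second round are smaller than $2\sqrt\gamma$ in magnitude. In that case, the final index is $\hat K$ on $\mathcal U$ and $K$ elsewhere. Therefore,
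\[
\E[(x_K-\hat X)^2]\le\delta^2+(M\delta)^2\cdot2Me^{-2\gamma}\le2\delta^2,
\]
where we used $M\le e^{\gamma/2}$. Together with \eqref{quant} and \eqref{golden}, this yields
\[
-\ln D_{\rm fb}(\gamma,B)\ge-\ln(6\delta^2)=\min\{\rho^2\gamma+2B,\gamma\}-O\big(\sqrt{\gamma\ln\gamma}\big).
\]

\section{Converse for Arbitrary Protocols}\label{converse}

We first treat an integer-valued source. Let $d,L\ge2$ be integers, and let $K$ have an arbitrary distribution $P$ on $\{0,\dots,d^L-1\}$. Suppose that $K$ is sent by any protocol, and that $\hat K$ is any real-valued function of $V$.

Let $\cA$ be an event that is determined by the transcript and has probability $p>0$. We write $\EA$ and $\HA$ for expectation and entropy under $\Pr[\,\cdot\mid\cA]$, and we set
\[
\sigma^2=\EA[(K-\hat K)^2],\qquad \ell=\ln\frac{L+1}{p}.
\]

\begin{proposition}\label{prop}
In this setting,
\[
\EA\Big[\ln\frac1{P(K)}\Big]\le\EA\Big[\frac{\rho^2}2\|U\|^2+\rho\langle U,W\rangle\Big]+\HA(F)+2\ln(1+\sigma^2)+6\ln d+12L\ell .
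\]
\end{proposition}

The idea of the proof is as follows. Suppose that a receiver which hears the signal at amplitude $\rho$ hesitates between $K$ and a rival at distance $e^h$. The squared distance between their signals is then at most about $4h/\rho^2$. The actual receiver gives this rival a posterior weight of at least about $\exp(-\frac{1-\rho}2\cdot\frac{4h}{\rho^2})=e^{-2h}$, which just offsets the squared error $e^{2h}$. So if the MSE is small, there can only be few rivals. Lemmas \ref{lem1}--\ref{lem3} make this precise.

We will repeatedly use Jensen's inequality in the form
\begin{equation}\label{jensen}
\EA[\ln\xi]\le\ln\frac{\E[\xi]}{p}\qquad\text{for }\xi\ge0 .
\end{equation}

\subsection{A Weaker Receiver}

For a message $k$ and a transcript $\omega$, let $u(k,\omega)$ be the vector with entries $\phi_t(k,\omega_1,\dots,\omega_{t-1})$. Then $U=u(K,F)$. There are finitely many such vectors, so all signals below are bounded. We identify $u\in\mathbb R^N$ with the step function $u_s=u_{\lceil s\rceil}$ on $(0,N]$. This preserves norms.

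Realize the noise as $W_t=Z_t-Z_{t-1}$, where $Z$ is a standard Brownian motion on $[0,N]$ independent of $K$. Define
\[
Y_s=\rho\int_0^sU_r\,dr+Z_s,\qquad S=(Y,F),\qquad q(k)=\Pr[K=k\mid S].
\]
The weaker receiver observes $S$. It has the same noise as the actual receiver, and $F$ is still computed from $V=U+W$. The vector of unit increments of $Y$ is $\bar Y=\rho U+W$. Note that $(S,K)$ determines $U$, $W$ and $V$, and that each of $S$ and $V$ determines $\cA$.

\begin{lemma}\label{lem1}
We have
\[
\EA\Big[\ln\frac1{P(K)}\Big]\le\HA(K\mid S)+\EA\Big[\frac{\rho^2}2\|U\|^2+\rho\langle U,W\rangle\Big]+\HA(F)+\ln\frac1p .
\]
\end{lemma}

\begin{IEEEproof}
Given $K=k$, induction on $t$ shows that $F=\omega$ if and only if $\chi(u(k,\omega)+W)=\omega$. On this event, $Y$ is $Z$ with the deterministic drift $\rho u(k,\omega)$ added. By the Cameron--Martin formula, $(K,Y,F)$ has the density
\[
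P(k)\exp\Big(\rho\langle u,\bar y\rangle-\frac{\rho^2}2\|u\|^2\Big)\,\mathbf 1\big\{\chi(\bar y+(1-\rho)u)=\omega\big\},\qquad u=u(k,\omega),
\]
with respect to Wiener measure in $y$ and counting measure in $(k,\omega)$. Let $\nu$ be the resulting marginal density of $S$. Then, almost surely,
\[
\ln\frac{q(K)}{P(K)}=\frac{\rho^2}2\|U\|^2+\rho\langle U,W\rangle+\ln\frac1{\nu(S)} .
\]
Put $P_{\cA}(\omega)=\Pr[F=\omega\mid\cA]$. Since $\E[P_{\cA}(F)/\nu(S)]\le1$, inequality \eqref{jensen} gives $\EA[-\ln\nu(S)]\le\HA(F)+\ln(1/p)$. Finally, $\EA[-\ln q(K)]=\HA(K\mid S)$, because $S$ determines $\cA$.
\end{IEEEproof}

It remains to bound $\HA(K\mid S)$. Let $C$ be a finite-valued function of $(S,K)$, to be chosen later. Let $q_C$ be the conditional distribution of $K$ given $(S,C)$. Draw a rival $K'$ from $q_C$, conditionally independently of $K$ given $(S,C)$, and put $U'=u(K',F)$. Then $(S,K,K')$ and $(S,K',K)$ have the same distribution, also when conditioned on $\cA$. This symmetry of posterior samples is known in statistical physics as the Nishimori identity.

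\begin{lemma}\label{lem2}
For every such $C$,
\[
\HA(K\mid S,C)+\EA\big[\ln(1+(K-K')^2)\big]-\frac{1-\rho}2\,\EA\|U-U'\|^2\le\ln10+2\ln(1+\sigma^2).
\]
\end{lemma}

\begin{IEEEproof}
The posterior $\mu(k)=\Pr[K=k\mid V]$ of the actual receiver is proportional to $P(k)\exp(-\frac12\|V-u(k,F)\|^2)$. Using $W=\bar Y-\rho U$, we get
\begin{align}
\ln\frac{\mu(K')}{\mu(K)}
&=\ln\frac{P(K')}{P(K)}+\langle W,U'-U\rangle-\frac12\|U'-U\|^2\nonumber\\
&=\ln\frac{P(K')}{P(K)}+\Big\langle\bar Y-\frac\rho2(U+U'),\,U'-U\Big\rangle-\frac{1-\rho}2\|U'-U\|^2 .\label{swap}
\end{align}
The first two terms of \eqref{swap} are integrable and change sign when $K$ and $K'$ are exchanged. They therefore vanish under $\EA$. Now define
\[
\Gamma=\frac1{\mu(K)}\sum_k\big(1+(k-K)^2\big)\mu(k).
\]
Then
\begin{align*}
\EA[\ln\Gamma]&\stackrel{(a)}{\ge}\EA\Big[\ln\frac{(1+(K'-K)^2)\,\mu(K')}{q_C(K')\,\mu(K)}\Big]\\
&\stackrel{(b)}{=}\HA(K\mid S,C)+\EA\big[\ln(1+(K-K')^2)\big]-\frac{1-\rho}2\,\EA\|U-U'\|^2 .
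\end{align*}
Here $(a)$ is Jensen's inequality, since the conditional mean of the fraction given $(S,K)$ is at most $\Gamma$, and $(b)$ follows from \eqref{swap}.

For the upper bound, observe that
\begin{align*}
\E\Big[\sum_k(k-K)^2\mu(k)\,\Big|\,V\Big]&=2\operatorname{Var}(K\mid V)\le2\,\E[(K-\hat K)^2\mid V],\\
\E\Big[\frac1{\mu(K)(1+(K-\hat K)^2)}\,\Big|\,V\Big]&\le\sum_{k\in\mathbb Z}\frac1{1+(k-\hat K)^2}\le1+\pi<5 .
\end{align*}
Since $V$ determines $\cA$, Jensen's inequality gives
\[
\EA[\ln\Gamma]\le\ln(1+2\sigma^2)+\ln5+\ln(1+\sigma^2)\le\ln10+2\ln(1+\sigma^2).
\]
\end{IEEEproof}

\subsection{Choice of the Scale}

We now let $C$ reveal the scale at which the weaker receiver is undecided.

\begin{lemma}\label{lem3}
There is a choice of $C$ for which $\HA(C\mid S)\le(3L+1)\ell$ and
\[
\frac{\rho^2}2\,\EA\|U-U'\|^2\le\EA\big[\ln(1+(K-K')^2)\big]+6\ln d+6L\ell .
\]
\end{lemma}

\begin{IEEEproof}
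For $0\le j\le L$, a \emph{block} of level $j$ is a set $\{id^j,\dots,(i+1)d^j-1\}$ with $0\le i<d^{L-j}$. A block of level $j\ge1$ is the union of $d$ children of level $j-1$. Let $I_j$ be the block of level $j$ that contains $K$.

Put $\eta=1/(3L^2)$. Call a child $I'$ of $I$ \emph{light} if $q(I')<\eta\,q(I)$. This property depends only on $S$. Let $J$ be the largest $j\in\{1,\dots,L\}$ for which $I_{j-1}$ is light, with $J=0$ if there is none. We choose
\[
C=I_J .
\]
None of $I_J,\dots,I_{L-1}$ is light, so $q(C)\ge\eta^L$. Blocks of one level are disjoint. Given $S$, the variable $C$ thus takes at most $(L+1)\eta^{-L}$ values. Since $3L^2\le(L+1)^3$, the entropy bound follows.

\emph{Distance between the messages.} Fix $S$, and let $I$ be a possible value of $C$ of level at least $1$. Then $C=I$ exactly when $K$ lies in the union $I^\circ$ of the light children of $I$. In that case, $q_C$ is $q$ conditioned on $I^\circ$.

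Let $\mathcal B$ be the event that $J\ge1$ and $|K-K'|<d^{J-1}$. On $\mathcal B$, the rival $K'$ lies in a light child of $C$ that is equal or adjacent to the child containing $K$. Therefore,
\[
\Pr[\mathcal B,\,C=I\mid S]\le q(I^\circ)\,\frac{3\eta\,q(I)}{q(I^\circ)}=3\eta\,q(I).
\]
Summing over the blocks of levels $1,\dots,L$ gives $\Pr[\mathcal B\mid S]\le3\eta L=1/L$, and hence $\Pr[\mathcal B\mid\cA]\le1/L$. In all cases,
\[
\ln(1+(K-K')^2)\ge2\,(J-1-L\,\mathbf 1_{\mathcal B})\ln d .
\]
It follows that
\begin{equation}\label{far}
\EA\big[\ln(1+(K-K')^2)\big]\ge2(\EA[J]-2)\ln d .
\end{equation}

\emph{Distance between the signals.} We use a pathwise form of the relation between information and causal estimation error \cite{duncan,kadota}. For each message $k$ and each block $I$ with $P(I)>0$, define
\begin{gather*}
\Lambda_s(k)=\exp\Big(\rho\int_0^su_r(k,F)\,dY_r-\frac{\rho^2}2\int_0^su_r(k,F)^2\,dr\Big),\\
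\Lambda_s(I)=\sum_{k\in I}P(k\mid I)\Lambda_s(k),\qquad
m^I_s=\frac1{\Lambda_s(I)}\sum_{k\in I}P(k\mid I)\Lambda_s(k)\,u_s(k,F).
\end{gather*}
The path $m^I$ is bounded and is a function of $S$. On $(t-1,t]$, the value $u_s(k,F)$ depends only on $F_1,\dots,F_{t-1}$. Hence all these processes are predictable for the filtration generated by $K$ and the past of $Z$.

By It\^o's formula, $d\Lambda_s(k)=\rho\Lambda_s(k)u_s(k,F)\,dY_s$. Summing gives $d\Lambda_s(I)=\rho\Lambda_s(I)m_s^I\,dY_s$, so that
\[
\ln\Lambda_N(I)=\rho\int_0^Nm^I_s\,dY_s-\frac{\rho^2}2\|m^I\|^2 .
\]
Set
\[
G_j=\ln\frac{\Lambda_N(K)}{\Lambda_N(I_j)},\qquad Q_j=\frac{\rho^2}2\|U-m^{I_j}\|^2 .
\]
Substituting $dY_s=\rho U_s\,ds+dZ_s$, we find
\begin{equation}\label{duncan}
G_j=Q_j+\rho\int_0^N(U_s-m_s^{I_j})\,dZ_s .
\end{equation}
For each fixed $j$ and each $a\in(0,1)$,
\begin{equation}\label{moments}
\E\big[e^{G_j-j\ln d}\big]\le1,\qquad \E\big[e^{a(1-a)Q_j-aG_j}\big]=1 .
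\end{equation}
The first relation holds because $e^{G_j}\le1/P(K\mid I_j)$ and a block of level $j$ has $d^j$ elements. By \eqref{duncan}, the second is the mean of the exponential martingale with the bounded integrand $-a\rho(U-m^{I_j})$.

The index $J$ depends on the whole path. We therefore bound each exponential in \eqref{moments} at $j=J$ by its sum over $j=0,\dots,L$. Then \eqref{jensen} gives
\[
\EA[G_J]\le\EA[J]\ln d+\ell,\qquad(1-a)\,\EA[Q_J]\le\EA[G_J]+\frac\ell a .
\]
Taking $a=1/(L+1)$, we obtain
\begin{align}
\frac{\rho^2}2\,\EA\|U-U'\|^2
&\stackrel{(a)}{\le}2\,\EA[Q_J]\nonumber\\
&\le2\Big(1+\frac1L\Big)\big(\EA[J]\ln d+(L+2)\ell\big)\nonumber\\
&\stackrel{(b)}{\le}2(\EA[J]+1)\ln d+6L\ell .\label{near}
\end{align}
To see $(a)$, condition on $(S,C)$. Then $U$ and $U'$ are independent and identically distributed, and $m^C$ is fixed. The mean of $\frac12\|U-U'\|^2$ is thus the total variance of $U$, which is at most the mean of $\|U-m^C\|^2$. Step $(b)$ uses $J\le L$ and $L\ge2$. Comparing \eqref{near} with \eqref{far} completes the proof.
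\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop}]
Take $C$ from Lemma \ref{lem3}. Since $1-\rho=\rho^2$, both distance terms cancel when Lemmas \ref{lem2} and \ref{lem3} are added. Therefore,
\begin{align*}
\HA(K\mid S)&=\HA(C\mid S)+\HA(K\mid S,C)\\
&\le(9L+1)\ell+6\ln d+\ln10+2\ln(1+\sigma^2).
\end{align*}
Insert this in Lemma \ref{lem1}, and use $\ln(1/p)\le\ell$, $\ln10\le3\ell$ and $9L+5\le12L$.
\end{IEEEproof}

\subsection{Return to the Continuous Source}

We treat the two theorems together.

For Theorem \ref{thm1}, regard the outage flag as a last feedback symbol $F_N$, which the encoder never uses, and let the other symbols be constant. Take $\cA=\cO^c$ and $B=0$. Then $p\ge1/\gamma$ and $\HA(F)=0$. Moreover, $\E[e^{a\langle U,W\rangle}]\le e^{a^2\gamma/2}$ for all $a>0$. Applying \eqref{jensen} and optimizing over $a$ gives $\EA\langle U,W\rangle\le\sqrt{2\gamma\ln\gamma}$.

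For Theorem \ref{thm2}, let $\cA$ be the sure event. Then $\E\langle U,W\rangle=0$, since $W_t$ is independent of $U_t$. In both cases,
\begin{equation}\label{both}
p\ge\frac1\gamma,\qquad\HA(F)\le B,\qquad
\EA\Big[\frac{\rho^2}2\|U\|^2+\rho\langle U,W\rangle\Big]\le\frac{\rho^2\gamma}2+\sqrt{2\gamma\ln\gamma}.
\end{equation}
Let $D=\EA[(X-\hat X)^2]$ and $n=\min\{-\frac12\ln D,\gamma\}$. We claim that
\begin{equation}\label{claim}
n\le\frac{\rho^2\gamma}2+B+O\big(\sqrt{\gamma\ln\gamma}\big).
\end{equation}
We may assume $n\ge\gamma/10$, as the claim is trivial otherwise. Set
\[
L=\big\lceil\sqrt{\gamma/\ln\gamma}\,\big\rceil,\qquad d=\lfloor e^{n/L}\rfloor,\qquad\Delta=d^{-L}.
\]
For large $\gamma$, we have $d,L\ge2$ and
\begin{equation}\label{params}
D\le\Delta^2,\qquad\ln\frac1\Delta\ge n-L\ln2,\qquad\ln d\le\sqrt{\gamma\ln\gamma}.
\end{equation}
Decompose the source as
\[
X=T+\Delta K,\qquad K=\big\lfloor d^L(X-\lfloor X\rfloor)\big\rfloor,\qquad T\in\mathbb Z+[0,\Delta).
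\]
Given $T=\tau$, the system is a protocol for $K$, with the estimate $\hat K=(\hat X-\tau)/\Delta$. Apply Proposition \ref{prop} for each $\tau$ with $p(\tau)=\Pr[\cA\mid T=\tau]>0$, and average over the distribution of $T$ given $\cA$. We have
\[
\EA[(K-\hat K)^2]=\frac D{\Delta^2}\le1,\qquad\EA\Big[\frac1{p(T)}\Big]\le\frac1p,\qquad\HA(F\mid T)\le B .
\]
By the concavity of the logarithm, \eqref{both} and \eqref{params},
\begin{equation}\label{upper}
\EA\Big[\ln\frac1{P(K\mid T)}\Big]\le\frac{\rho^2\gamma}2+B+O\big(\sqrt{\gamma\ln\gamma}\big).
\end{equation}

On the other hand, $T$ has the density $f_T(\tau)=\sum_{k=0}^{d^L-1}f(\tau+\Delta k)$ on $\mathbb Z+[0,\Delta)$, and $P(K\mid T)=f(X)/f_T(T)$. Since $\lfloor T\rfloor=\lfloor X\rfloor$,
\[
\E\Big[\frac{P(K\mid T)}{\Delta(1+\lfloor X\rfloor^2)}\Big]\le\frac{\|f\|_\infty}\Delta\int_{\mathbb Z+[0,\Delta)}\frac{d\tau}{1+\lfloor\tau\rfloor^2}\le5\|f\|_\infty .
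\]
Two applications of \eqref{jensen} now give
\[
\EA\Big[\ln\frac1{P(K\mid T)}\Big]\ge\ln\frac1\Delta-\ln\frac{5\|f\|_\infty\,\E[1+\lfloor X\rfloor^2]}{p^2}\ge n-L\ln2-O(\ln\gamma).
\]
Together with \eqref{upper}, this proves \eqref{claim}.

In the setting of Theorem \ref{thm1}, \eqref{claim} forces $n<\gamma$ for large $\gamma$. Hence $n=-\frac12\ln D$, and the theorem follows.

In the setting of Theorem \ref{thm2}, we also have the classical bound $I(X;V)\le\sum_t\frac12\ln(1+\E[U_t^2])\le\gamma/2$, which holds with any feedback. The Shannon lower bound $I(X;V)\ge h(X)-\frac12\ln(2\pi eD)$ and the inequality $h(X)\ge-\ln\|f\|_\infty$ then give
\[
-\ln D\le\gamma+O(1).
\]
This is the second term of the minimum. It also shows that $n=-\frac12\ln D$ for large $\gamma$, so \eqref{claim} supplies the first term. The proof of Theorem \ref{thm2} is complete.

\section{Comparison with Prior Work}\label{comparison}

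Table \ref{tab} places our exponents beside the known ones.

\begin{table}[h]
\centering
\caption{Optimal zero-delay energy-distortion exponents}\label{tab}
\begin{tabular}{llll}
\hline
Setting & Energy limit & Exponent & Reference\\
\hline
No outage, no feedback (uniform source) & hard & $1/6$ & \cite{burnashev}\\
Outage declared by the receiver & hard & $(3-\sqrt5)/2$ & Theorem \ref{thm1}\\
Outage unknown to the receiver (Gaussian source) & hard & $1$ & \cite{koken}\\
One feedback bit & mean & $(3-\sqrt5)/2$ & Theorem \ref{thm2}\\
$b\gamma$ nats of feedback, $b>0$ & mean & $\min\{(3-\sqrt5)/2+2b,\,1\}$ & Theorem \ref{thm2}\\
Full output feedback (Gaussian source) & mean & $1$ & \cite{schalkwijk}\\
\hline
\end{tabular}
\end{table}

Relative to the schemes of \cite{sevinc,lev}, discarding a vanishing fraction of the readings saves a factor $6\rho^2$ in energy at small distortion, or about $3.60$ dB. Relative to \cite{koken}, a loss of about $4.18$ dB remains, and Theorem \ref{thm1} shows that no modulation removes it. The outage formulation of \cite{koken} was developed further by Merhav \cite{merhav}. There, too, the outage need not be recognizable from the channel output.

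In \cite{forney,viterbi}, erasure decoding was analyzed for discrete messages. In our units, the exponent of undetected errors for $e^{r\gamma}$ orthogonal signals, at a vanishing erasure probability, is $1-\sqrt{2r}$. Equating it to the quantization exponent $2r$ gives $2r=\rho^2$. The achievability of the exponent in Theorem \ref{thm1} is thus a direct consequence of that work. What is new is that no analog or unequally protected scheme does better. We know of no earlier upper bound below $1$ for this problem.

In \cite{unsal}, a two-way protocol for one source sample was built on returning the receiver's whole tentative decision. At exponent $1$, this takes about $\gamma/2$ nats. Theorem \ref{thm2} shows that, to first order, a fraction $\rho\approx0.618$ of this amount is necessary and sufficient. Below this threshold, each nat sent back to the encoder adds one nat to the resolution of the reconstruction.

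In \cite{mirghaderi}, compressed decisions were fed back over a bandlimited channel, which increases the error exponent for discrete messages by at least the feedback rate. The converse given there does not match this bound. Equating the corresponding wideband exponent $\frac14-r+b$ to $2r$ would give a distortion exponent of $\frac16+\frac23b$ for $b\le\frac18$. Our scheme has a larger intercept because of the erasure test. It has three times the slope because its groups are intervals, so that the errors which the encoder cannot see are also small.

In \cite{kostina}, stop feedback was shown to attain the Shannon limit up to logarithmic terms for long source blocks at a fixed distortion. The regime of one sample and vanishing distortion is different. A stop-feedback scheme with $e^{o(\gamma)}$ possible stopping times has $B=o(\gamma)$, so its exponent cannot exceed the one obtained with a single bit.

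Our bounds locate the dispersion only to within $O(\sqrt{\gamma\ln\gamma})$, and they do not determine its order or sign. They also leave open the exponent when the declared outage probability must itself decay exponentially in $\gamma$.

\end{document}
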